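# TWO-SIDED GLOBAL ERROR BOUNDS FOR THE TENSOR COMPLEMENTARITY PROBLEM WITH A P-TENSOR: EXACT CONSTANTS, AND A SOLUTION-FREE RESIDUAL FOR ALMOST EVERY $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhang and Huang proved a two-sided linear error bound for the tensor complementarity problem with a $P$-tensor $\mathcal A$ of order $m$ and dimension $n$. Their residual contains an unknown solution. We first find the best constants in their inequality that are valid for all vectors $q$ and all solutions. We then prove a two-sided linear global error bound, with explicit constants, whose residual contains no solution. It holds for every $P$-tensor and every $q$ outside an algebraic hypersurface of degree at most $3n^4m^n$. For all but a fraction $\varepsilon$ of the vectors $q\in[-1,1]^n$, the upper constant is at most $2500\,n^8m^{n+1}\|\mathcal A\|_\infty/(\varepsilon\,\alpha(F_{\mathcal A})^{m-1})$. For fixed even $m\ge4$, with $n\ge4$ and $\varepsilon\le 1/(200mn)$, the factor $m^n/\varepsilon$ is optimal in the worst case up to a polynomial in $n$.

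## 1. Introduction

For a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the linear complementarity problem LCP($M,q$) asks for an $x$ with $\min\{x,Mx+q\}=0$. When $M$ is a $P$-matrix, Mathias and Pang [14] showed that the distance from any $u$ to the solution lies between two explicit multiples of the natural residual $\|\min\{u,Mu+q\}\|_\infty$. Chen and Xiang [4] sharpened the upper constant. These bounds are global, two-sided and linear, and their residual can be evaluated without solving the problem.

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$, and put $(\mathcal Ax^{m-1})_i:=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. The tensor complementarity problem TCP($\mathcal A,q$) asks for a point of
$$S(q):=\{x\in\mathbb R^n:\ x\ge0,\ \mathcal Ax^{m-1}+q\ge0,\ x^\top(\mathcal Ax^{m-1}+q)=0\}.$$
For a $P$-tensor, Zheng, Zhang and Huang [19, Theorem 3.2] proved
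$$\frac{r_{\hat x}(u)}{1+\|\mathcal A\|_\infty^{1/(m-1)}}\le\|u-\hat x\|_\infty\le\frac{1+\|\mathcal A\|_\infty^{1/(m-1)}}{\alpha(F_{\mathcal A})}\,r_{\hat x}(u).\tag{1}$$
Here $\hat x$ is a solution nearest to $u$, the number $\alpha(F_{\mathcal A})$ is recalled in Section 2, and, with componentwise roots,
$$r_{\hat x}(u):=\Big\|\min\Big\{u,\ [\mathcal A(u-\hat x)^{m-1}]^{\frac1{m-1}}+[\mathcal A\hat x^{m-1}+q]^{\frac1{m-1}}\Big\}\Big\|_\infty .\tag{2}$$
Deb, Dutta and Das [5] narrowed the interval in (1); see also Liu and Huang [13]. However, (2) cannot be evaluated unless $\hat x$ is known.

Another line of work uses the natural residual. Ling, Ling and He [12] studied Lipschitzian bounds under additional assumptions. Pham and Nguyen [15], extending work of Hu, Wang and Huang [9], proved Hölder bounds for polynomial complementarity problems, with exponents that are exponentially small in $n$. They also obtained a global Lipschitzian bound when the polynomial data are generic, without estimating its constant. Local linear bounds for almost every right-hand side follow from Sard-type theorems [10].

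Two questions therefore arise. What are the best constants in (1)? And, for an arbitrary $P$-tensor, what does it cost to remove $\hat x$ from the residual while keeping a two-sided linear bound? We answer them as follows.

- Theorem 3.1 gives, for each $P$-tensor, the best constants in (1) that are valid for all $q$ and all $\hat x\in S(q)$. It implies (1) and the refinement in [5].
- Theorem 3.4 gives a two-sided linear global bound whose residual needs only one evaluation of $\mathcal Au^{m-1}$. The upper constant is inversely proportional to the relative distance from $q$ to an exceptional cone, which lies in a hypersurface of degree at most $3n^4m^n$. The theorem also covers solvable problems with $R_0$-tensors of any order.
- Theorem 3.5 bounds this constant explicitly for all but a fraction $\varepsilon$ of the vectors in a cube.
- Theorem 3.6 shows that, for even $m\ge4$, $n\ge4$ and $\varepsilon\le1/(200mn)$, the resulting factor $m^n/\varepsilon$ is needed for some $P$-tensors. This applies to our residual and to every residual with a fixed Lipschitz constant in $q$. Theorem 3.7 shows that the order $1/\varepsilon$ is exact for every $P$-tensor that has multiple solutions for a set of $q$ of positive measure.

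Several ideas are borrowed. The interval argument in Theorem 3.1 is that of Chen and Xiang [4]. Bounding first derivatives by removing the zeros of second derivatives is a device from the work of Yomdin and Gromov [8, 17]. Estimating condition numbers by volumes of tubes follows Demmel [6], and we use the tube estimate of Basu and Lerario [2].

Section 2 collects the tools, Section 3 contains the results, and Section 4 concludes. Throughout, $m,n\ge2$, $d:=m-1$ and $[n]:=\{1,\dots,n\}$. The set of real tensors of order $m$ and dimension $n$ is $\mathbb T_{m,n}$. Unless stated otherwise, $\|\cdot\|$ and $\operatorname{dist}$ refer to the $\infty$-norm, and $\|\mathcal A\|:=\max_i\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|$.

## 2. Preliminaries

We begin with the tensor classes and the known results that will be used.

**Definition 2.1.** A tensor $\mathcal A\in\mathbb T_{m,n}$ is

- a *$P$-tensor* if $\max_i x_i(\mathcal Ax^d)_i>0$ for all $x\ne0$;
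- a *strong $P$-tensor* if $\max_i(x-y)_i(\mathcal Ax^d-\mathcal Ay^d)_i>0$ for all $x\neq y$;
- an *$R_0$-tensor* if $S(0)=\{0\}$.

For even $m$, Song and Qi [16] introduced
$$F_{\mathcal A}x:=[\mathcal Ax^d]^{1/d},\qquad \alpha(F_{\mathcal A}):=\min_{\|x\|=1}\max_{i\in[n]}x_i(F_{\mathcal A}x)_i .$$

**Lemma 2.2.** [1, 16, 18] *Every $P$-tensor has even order. A tensor of even order is a $P$-tensor exactly when $\alpha(F_{\mathcal A})>0$. For a $P$-tensor each $S(q)$ is nonempty and compact, and for a strong $P$-tensor it is a singleton.*

The refinement of (1) mentioned above is the following.

**Theorem 2.3.** [5, Theorem 3.2] *Let $\mathcal A$ be a $P$-tensor, $\hat x\in S(q)$ and $u\ne\hat x$. Let $v$ be the vector inside the norm in (2). For a suitable index $t$, the number $\|u-\hat x\|$ lies between the two roots $\lambda$ of*
$$\alpha(F_{\mathcal A})\lambda^2-(1+\|\mathcal A\|^{1/d})\|v\|\lambda+v_t^2=0.$$

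For an $R_0$-tensor, define
$$\chi(\mathcal A):=\sup\big\{\|\mathcal A\|\,\|x\|^d/\|p\|:\ p\ne0,\ x\in S(p)\big\}.\tag{3}$$
The second assertion below is a solution bound of Song and Qi (see [5, Theorem 2.3]).

**Lemma 2.4.** *If $\mathcal A$ is an $R_0$-tensor, then $1\le\chi(\mathcal A)<\infty$. Every $P$-tensor is an $R_0$-tensor and satisfies $\chi(\mathcal A)\le\|\mathcal A\|/\alpha(F_{\mathcal A})^d$.*

*Proof.* Since $S(s^dp)=sS(p)$ for $s>0$, it suffices to consider $\|x\|=1$. Unit vectors $x^k\in S(p^k)$ with $p^k\to0$ would accumulate at a nonzero point of $S(0)$. Hence $\chi(\mathcal A)<\infty$. The choice $x=e_1$, $p=-\mathcal Ae_1^d$ gives $\chi(\mathcal A)\ge1$.

Let $\mathcal A$ be a $P$-tensor and let $x\in S(p)$ have norm one. Choose $i$ with $x_i(F_{\mathcal A}x)_i\ge\alpha(F_{\mathcal A})$. Then $0<x_i\le1$, so $-p_i=(\mathcal Ax^d)_i\ge\alpha(F_{\mathcal A})^d$. This proves the remaining claims. $\square$

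The next lemma is a standard dimension count.

**Lemma 2.5.** *Let $f:\mathbb R^k\to\mathbb R^k$ be a polynomial map of degree at most $d$.*

(i) *If $\Theta\not\equiv0$ is a polynomial of degree at most $\nu$, where $\nu\ge1$, then some nonzero polynomial $P$ of degree at most $k\nu d^{k-1}$ vanishes on $f(\{\Theta=0\})$.*

(ii) *If $\det f'\equiv0$, then some nonzero polynomial of degree at most $kd^{k-1}$ vanishes on $f(\mathbb R^k)$.*

*Proof.* (i) Put $D=k\nu d^{k-1}$. Among the polynomials of degree at most $Dd$, the multiples of $\Theta$ have codimension at most
$$\binom{Dd+k}{k}-\binom{Dd-\nu+k}{k}\le\nu\binom{Dd+k-1}{k-1}\le\nu d^{k-1}\binom{D+k-1}{k-1}<\binom{D+k}{k}.$$
The last number is the dimension of the space of polynomials of degree at most $D$. So $\Theta$ divides $P\circ f$ for some nonzero $P$ in that space.

(ii) Let $f'$ have its maximal rank at $z^0$. Choose a vector in $\ker f'(z^0)$ with a nonzero component, say the $l$th. By the constant rank theorem, the fibre of $f$ through any point near $z^0$ meets the hyperplane $z_l=z_l^0$. Apply (i) with $\Theta=z_l-z^0_l$. Then $P\circ f$ vanishes near $z^0$, and hence everywhere. $\square$

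**Lemma 2.6.** [2, Theorem 1.1] *Let $Z\subset\mathbb R^n$ be the zero set of a nonzero polynomial of degree at most $D$, where $D\ge1$. In any Euclidean ball of radius $r$, the points within Euclidean distance $\tau$ of $Z$ have relative volume at most $16\mathrm e\,nD\tau/r$.*

In [2] this estimate is stated for $\tau\le r/((4D+1)(n-1))$. For larger $\tau$ the bound exceeds one, so it remains true.

**Lemma 2.7.** (i) (Hardt; see [3, Theorem 9.3.2]) *Let $B:\mathbb R^n\to\mathbb R^k$ be continuous and semialgebraic. There is a finite semialgebraic partition of $\mathbb R^k$ such that, for each piece $U$ and each $b\in U$, the set $B^{-1}(U)$ is semialgebraically homeomorphic over $U$ to $B^{-1}(b)\times U$.*

(ii) (Poincaré–Miranda; see [11]) *A continuous map from a compact box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$th component is positive on one face normal to $e_i$ and negative on the other.*

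## 3. Error bounds for the TCP($\mathcal A,q$) and their optimality

We first settle the constants for the residual (2). Let $\psi(a,b)$ be the distance from $0$ to the interval with endpoints $a$ and $b$. It equals $\min\{|a|,|b|\}$ if $ab>0$, and $0$ otherwise. For even $m$, define
$$\beta(\mathcal A):=\min_{\|h\|=1}\max_{i\in[n]}\psi\big(h_i,(F_{\mathcal A}h)_i\big),\qquad \gamma(\mathcal A):=\max\Big\{1,\max_{\|h\|=1}\|F_{\mathcal A}h\|\Big\}.$$

**Theorem 3.1.** *Let $\mathcal A\in\mathbb T_{m,n}$ be a $P$-tensor. For all $q,u\in\mathbb R^n$ and all $\hat x\in S(q)$,*
$$\frac{r_{\hat x}(u)}{\gamma(\mathcal A)}\le\|u-\hat x\|\le\frac{r_{\hat x}(u)}{\beta(\mathcal A)}.\tag{4}$$
*Each inequality is an equality for some $q$, some $\hat x\in S(q)$ and some $u\ne\hat x$. Moreover,*
$$\gamma(\mathcal A)\le\max\{1,\|\mathcal A\|^{1/d}\},\qquad\beta(\mathcal A)\ge\alpha(F_{\mathcal A})/\gamma(\mathcal A)>0.\tag{5}$$

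*Proof.* For $h\in\mathbb R^n$ write $b=F_{\mathcal A}h$. If $\|h\|=1$, then $\|b\|\le\|\mathcal A\|^{1/d}$, and for some $i$,
$$\alpha(F_{\mathcal A})\le h_ib_i=\psi(h_i,b_i)\max\{|h_i|,|b_i|\}\le\gamma(\mathcal A)\psi(h_i,b_i).$$
This proves (5).

Now take $h=u-\hat x$ and $\omega=[\mathcal A\hat x^d+q]^{1/d}$. The vector in (2) has components
$$v_i=\min\{\hat x_i+h_i,\ \omega_i+b_i\}.$$
Since $\min\{\hat x_i,\omega_i\}=0$, the number $v_i$ lies between $h_i$ and $b_i$. Hence $\psi(h_i,b_i)\le|v_i|\le\max\{|h_i|,|b_i|\}$, and (4) follows by homogeneity.

Conversely, take any $h$ and any numbers $c_i$ between $h_i$ and $b_i$. Set $(\hat x_i,\omega_i)=(c_i-h_i,0)$ if $h_i\le b_i$, and $(\hat x_i,\omega_i)=(0,c_i-b_i)$ otherwise. Put $q_i=\omega_i^d-(\mathcal A\hat x^d)_i$ and $u=\hat x+h$. Then $\hat x\in S(q)$ and $v=c$. Choosing $h$ extremal for $\beta(\mathcal A)$ and each $|c_i|$ minimal gives equality on the right of (4). Choosing $h$ extremal for $\gamma(\mathcal A)$ and each $|c_i|$ maximal gives equality on the left. $\square$

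For a strong $P$-tensor the solution is unique, so these are also the best $q$-independent constants for $\operatorname{dist}(u,S(q))$.

**Remark 1.** Put $a=\|\mathcal A\|^{1/d}$. Since $\alpha(F_{\mathcal A})\le a$, the discriminant in Theorem 2.3 is at least $(1-a)^2\|v\|^2$. The larger root is therefore at least $\max\{1,a\}\|v\|/\alpha(F_{\mathcal A})$. The product of the roots is $v_t^2/\alpha(F_{\mathcal A})$, so the smaller root is at most $\|v\|/\max\{1,a\}$. By (5), the bound (4) implies both Theorem 2.3 and (1).

The gain can be arbitrarily large. For the diagonal tensor with entries $1$ and $K^d$, where $K\ge1$, we have $\beta(\mathcal A)=\alpha(F_{\mathcal A})=1$. The upper constant in (4) is $1$, while both earlier upper constants are at least $K$.

We now remove $\hat x$ from the residual. For $\mathcal A\ne0$ and $q\ne0$, define
$$\sigma_q(u):=\max\Big\{\|u\|,\Big(\frac{\|q\|}{\|\mathcal A\|}\Big)^{1/d}\Big\},\qquad \rho_q(u):=\left\|\min\left\{u,\ \frac{\mathcal Au^d+q}{\|\mathcal A\|\,\sigma_q(u)^{d-1}}\right\}\right\|.\tag{6}$$
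The denominator is positive, so $\rho_q(u)=0$ exactly when $u\in S(q)$. Since the minimum is $1$-Lipschitz in its arguments, we also have
$$\rho_q(u)\le\frac{\|p-q\|}{\|\mathcal A\|\,\sigma_q(u)^{d-1}}\qquad\text{whenever }u\in S(p).\tag{7}$$

Some vectors $q$ must be excluded from a linear bound. Take $\mathcal Ax^3=(x_1^3,x_2^3)$ and $q=(-1,0)$. For $s>0$, the point $(1,s)$ has distance $s$ from $S(q)$ and solves the problem for $(-1,-s^3)$. So $\rho_q$, and every residual that is Lipschitz in $q$, is $O(s^3)$ at this point.

To describe the exceptional set, let $\emptyset\ne I\subseteq[n]$. For $z\in\mathbb R^I$, let $f_I(z):=(\mathcal Ax^d)_I$, where $x_I=z$ and the other components of $x$ are zero. Let $C_I(z)$ be the adjugate of the Jacobian $f_I'(z)$, with columns $c_j(z)$. Define
$$W_{I,ij}:=\big(C_I\,f_I''[c_j,c_j]\big)_i\quad(i,j\in I),\qquad \Theta_I:=\det f_I'\cdot\prod_{i\in I}z_i\cdot\prod_{W_{I,ij}\not\equiv0}W_{I,ij},$$
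and put $\Theta_\emptyset:=1$. Call $x\in S(q)$ *regular* if $\Theta_I(x_I)\ne0$ for its index set $I=\{i:(\mathcal Ax^d+q)_i=0\}$. Let $\Sigma$ be the set of all $q$ for which some solution is not regular, and put
$$\delta(q):=\operatorname{dist}(q,\Sigma)/\|q\|\qquad(q\ne0).$$
The polynomials $\Theta_I$ are homogeneous, so $\Sigma$ is a cone. It contains $0$, and thus $\delta(q)\le1$.

**Lemma 3.2.** *For every $\mathcal A\in\mathbb T_{m,n}$, some nonzero polynomial $P_{\mathcal A}$ of degree at most $3n^4m^n$ vanishes on $\Sigma$. In particular, $\delta(q)>0$ whenever $P_{\mathcal A}(q)\ne0$.*

*Proof.* If $q\in\Sigma$, then $q_I=-f_I(z)$ and $\Theta_I(z)=0$ for some nonempty $I$ and some $z\in\mathbb R^I$. Let $k=|I|$. A nonzero $W_{I,ij}$ has degree $3(k-1)(d-1)+d-2\le(3k-2)d$. Hence
$$\deg\Theta_I\le kd+k^2(3k-2)d\le3k^3d .$$
Apply Lemma 2.5 to $-f_I$, using part (i) if $\det f_I'\not\equiv0$ and part (ii) otherwise. We obtain a nonzero polynomial $P_I$ of degree at most $3k^4d^k$ that vanishes at all such $q_I$. The product $P_{\mathcal A}(q):=\prod_IP_I(q_I)$ has degree at most
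$$\sum_{k=1}^n\binom nk3k^4d^k\le3n^4(d+1)^n=3n^4m^n.\qquad\square$$

The main step is the following perturbation estimate.

**Lemma 3.3.** *Let $\mathcal A$ be an $R_0$-tensor. Suppose that $\|\mathcal A\|=\|q\|=1$, $S(q)\ne\emptyset$ and $\delta(q)>0$. Then, for all $p\in\mathbb R^n$ and $y\in S(p)$,*
$$\operatorname{dist}(y,S(q))\le\frac{(n+1)\,(2\chi(\mathcal A))^{1/d}}{\delta(q)}\,\|p-q\|.$$

*Proof.* Write $\chi=\chi(\mathcal A)$, $\delta=\delta(q)$, $R=(2\chi)^{1/d}$ and $\eta=\|p-q\|$. There are two cases.

**(C1)** Suppose that $\eta\ge\delta/(n+1)$. By (3), both $y$ and $S(q)$ lie in $[0,(\chi(1+\eta))^{1/d}]^n$. Hence
$$\operatorname{dist}(y,S(q))\le R\max\{1,\eta\}\le(n+1)R\eta/\delta .$$

**(C2)** Suppose that $\eta<\delta/(n+1)$. Put
$$Q=\{\xi:\|\xi-q\|<\delta\},\qquad G=\{(x,\xi):\xi\in Q,\ x\in S(\xi)\}.$$
The cube $Q$ does not meet $\Sigma$. By (3), $G$ is a closed subset of $[0,R]^n\times Q$, so the projection $G\to Q$ is proper.

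Let $(x^0,\xi^0)\in G$ have index set $I$. Regularity gives $x^0_I>0$ and, if $I\neq\emptyset$, $\det f_I'(x_I^0)\ne0$. Also $(\mathcal A(x^0)^d+\xi^0)_j>0$ for $j\notin I$. Near $(x^0,\xi^0)$, the set $G$ is therefore described by
$$x_j=0\quad(j\notin I),\qquad f_I(x_I)+\xi_I=0.$$
By the inverse function theorem, the projection is a local homeomorphism with smooth local inverses, and the index set is locally constant.

Being also proper, the projection is a covering of the convex set $Q$. So there is a smooth map $g:Q\to[0,R]^n$ with $g(p)=y$ and $g(\xi)\in S(\xi)$ for all $\xi\in Q$. All the solutions $g(\xi)$ have the same index set $I$.

If $i\notin I$ or $j\notin I$, then $\partial_jg_i=0$. For $i,j\in I$, differentiating $f_I(g_I(\xi))+\xi_I=0$ twice gives
$$\partial_jg_I=-\frac{c_j}{\det f_I'}(g_I),\qquad\partial_j^2g_i=-\frac{W_{I,ij}}{(\det f_I')^3}(g_I).$$
The polynomial $W_{I,ij}$ is either zero or a factor of $\Theta_I$. Thus $\partial_j^2g_i$ vanishes either everywhere or nowhere on $Q$. In both cases $g_i$ is convex or concave in $\xi_j$.

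A differentiable convex or concave function $\phi:[-s,s]\to[0,R]$ satisfies $|\phi'(0)|\le R/s$, because $\phi'(0)$ lies between the slopes of the chords over $[-s,0]$ and $[0,s]$. At each point of the segment from $q$ to $p$, we may apply this with $s=n\delta/(n+1)$. Hence $|\partial_jg_i|\le(n+1)R/(n\delta)$ on that segment. Integration gives
$$\|y-g(q)\|\le(n+1)R\eta/\delta.$$
Since $g(q)\in S(q)$, the lemma follows. $\square$

We can now prove the main error bound.

**Theorem 3.4.** *Let $\mathcal A\in\mathbb T_{m,n}$ be an $R_0$-tensor, and let $q\ne0$ satisfy $S(q)\ne\emptyset$ and $\delta(q)>0$. Then, for all $u\in\mathbb R^n$,*
$$\frac{1}{2(m-1)}\,\rho_q(u)\le\operatorname{dist}(u,S(q))\le\frac{7mn\,\chi(\mathcal A)}{\delta(q)}\,\rho_q(u).\tag{8}$$

*Proof.* Replacing $(\mathcal A,q)$ by $(c\mathcal A,cq)$ with $c>0$ changes no term of (8). Replacing $(u,q)$ by $(su,s^dq)$ with $s>0$ multiplies every term by $s$. So we may assume that $\|\mathcal A\|=\|q\|=1$.

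Write $\chi=\chi(\mathcal A)$, $\delta=\delta(q)$ and
$$\sigma=\max\{1,\|u\|\},\qquad v=\min\{u,\sigma^{1-d}(\mathcal Au^d+q)\},\qquad\rho=\|v\|.$$
Then $\rho\le2\sigma$. For $\|h\|\le\sigma/d$, multilinear expansion and the inequality $\mathrm e^s-1\le2s$ on $[0,1]$ give
$$\|\mathcal A(u+h)^d-\mathcal Au^d\|\le(\sigma+\|h\|)^d-\sigma^d\le2d\sigma^{d-1}\|h\|.\tag{9}$$

*Part 1. The left inequality.* Let $x\in S(q)$, so that $\min\{x,\sigma^{1-d}(\mathcal Ax^d+q)\}=0$. If $\|u-x\|\le\sigma/d$, then (9) gives $\rho\le2d\|u-x\|$. Otherwise $\rho\le2\sigma<2d\|u-x\|$.

*Part 2. The right inequality.* By (3),
$$\operatorname{dist}(u,S(q))\le\sigma+\chi^{1/d}.\tag{10}$$
If $\rho>\sigma/d$, the right side is at most $2\chi\sigma\le2d\chi\rho$, which suffices. Assume then that $\rho\le\sigma/d$.

We use the usual passage from a residual to a perturbed problem (cf. [7, Chapter 6]). The vectors $y=u-v$ and $\mathcal Au^d+q-\sigma^{d-1}v$ are nonnegative and complementary. Hence $y\in S(p)$ for
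$$p=q+\mathcal Au^d-\mathcal Ay^d-\sigma^{d-1}v.$$
By (9),
$$\|p-q\|\le2m\sigma^{d-1}\rho.\tag{11}$$

**(C1)** Suppose that $\sigma^d\le2\chi$. Then $(2\chi)^{1/d}\sigma^{d-1}\le2\chi$. Lemma 3.3 and (11) give
$$\operatorname{dist}(u,S(q))\le\rho+\frac{4m(n+1)\chi}{\delta}\rho\le\frac{7mn\chi}{\delta}\rho .$$

**(C2)** Suppose that $\sigma^d>2\chi$. Then $\sigma=\|u\|$. By (3) and (11),
$$\sigma^d-d\sigma^{d-1}\rho\le(\sigma-\rho)^d\le\|y\|^d\le\chi\|p\|\le\tfrac12\sigma^d+2m\chi\sigma^{d-1}\rho .$$
Thus $\sigma\le6m\chi\rho$. Now (10) gives $\operatorname{dist}(u,S(q))\le2\sigma\le12m\chi\rho\le7mn\chi\rho/\delta$. $\square$

Lemmas 2.2, 2.4 and 3.2 turn this into a counterpart of (1).

**Corollary 1.** *Let $\mathcal A\in\mathbb T_{m,n}$ be a $P$-tensor and let $P_{\mathcal A}(q)\ne0$. Then, for all $u\in\mathbb R^n$,*
$$\frac{1}{2(m-1)}\,\rho_q(u)\le\operatorname{dist}(u,S(q))\le\frac{7mn\,\|\mathcal A\|}{\alpha(F_{\mathcal A})^{m-1}\,\delta(q)}\,\rho_q(u).$$

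The number $\delta(q)$ may be hard to compute. For most $q$ it can be replaced by an explicit quantity.

**Theorem 3.5.** *Let $\mathcal A\in\mathbb T_{m,n}$ be a $P$-tensor, let $C\subseteq[-1,1]^n$ be an axis-parallel cube of side $2s$, and let $0<\varepsilon<1$. For all $q\in C$ outside a subset of relative volume at most $\varepsilon$, and for all $u\in\mathbb R^n$,*
$$\frac{1}{2(m-1)}\,\rho_q(u)\le\operatorname{dist}(u,S(q))\le\frac{2500\,n^8m^{n+1}}{s\,\varepsilon}\cdot\frac{\|\mathcal A\|}{\alpha(F_{\mathcal A})^{m-1}}\,\rho_q(u).$$

*Proof.* Put $D=3n^4m^n$, $\theta=s\varepsilon/(357n^7m^n)$ and $r=s/n$. Let $T$ be the set of points within Euclidean distance $\sqrt n\,\theta$ of $\{P_{\mathcal A}=0\}$. It contains $0$ and every $q\in C$ with $\delta(q)\le\theta$.

Let $C'$ be the cube concentric with $C$ of side $2(s+r)$, and let $B(c,r)$ denote the Euclidean ball. Since $B(q,r)\subseteq C'$ for $q\in C$, Fubini's theorem and Lemma 2.6 give
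$$\operatorname{vol}(T\cap C)\le\int_{C'}\frac{\operatorname{vol}(T\cap B(c,r))}{\operatorname{vol}B(c,r)}\,dc\le\Big(1+\frac1n\Big)^n\frac{16\mathrm e\,nD\sqrt n\,\theta}{r}\operatorname{vol}C .$$
As $48\mathrm e^2<357$, this is at most $\varepsilon\operatorname{vol}C$. For $q\in C\setminus T$, apply Corollary 1 with $\delta(q)>\theta$. $\square$

Next we show that the factor $m^n/\varepsilon$ is needed, even when $\|\mathcal A\|/\alpha(F_{\mathcal A})^{m-1}$ is polynomial in $n$. Below, $C_m$ denotes a constant depending only on $m$.

**Theorem 3.6.** *Let $m\ge4$ be even, $n\ge4$ and $0<\varepsilon\le1/(200mn)$. There are a $P$-tensor $\mathcal A\in\mathbb T_{m,n}$ with $\|\mathcal A\|/\alpha(F_{\mathcal A})^{m-1}\le C_mn^4$ and a set $E\subset[-1,1]^n$ of relative volume at least $\varepsilon$ with the following property. For each $q\in E$ there are $p\in[-1,1]^n$ and $u\in S(p)$ such that*
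$$\operatorname{dist}(u,S(q))\ge\tfrac12,\qquad\rho_q(u)\le\|p-q\|\le16\,\varepsilon\,m^{3-n}.\tag{12}$$

*Proof.* The proof has four parts.

*Part 1. The tensors.* Put $N=n-3$ and $K=5m8^d$. Write vectors as $X=(t,y,x_1,\dots,x_N,w)$, and index $q$ in the same way. Let
$$\pi(\xi,t)=\prod_{l=1}^d(lt-\xi),\qquad\Omega=y^{d-1}+\sum_{i=1}^Nx_i^{d-1}-n(mt)^{d-1}.$$
For a parameter $\ell\in[0,1/(2mn)]^N$, define $\mathcal A$ by
$$\begin{aligned}(\mathcal AX^d)_t&=t^d,&(\mathcal AX^d)_i&=K\big(\pi(x_i,t)+2x_i\Omega\big)\quad(i\in[N]),\\ (\mathcal AX^d)_y&=Ky\,\Omega,&(\mathcal AX^d)_w&=w^d-t^{d-1}w+t^{d-1}\ell^\top x,\end{aligned}$$
placing each coefficient in a single entry. Then $1\le\|\mathcal A\|\le C_mn$.

Let $\theta=1/(4m^2n^{1/(d-1)})$ and $\|X\|=1$. If $|t|\ge\theta$, then $t(F_{\mathcal A}X)_t\ge\theta^2$. If $|t|<\theta$, then $n(mt)^{d-1}\le1/8$, and some other coordinate has modulus one. Recall that $d-1$ is even.

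- If $|y|=1$, then $\Omega\ge7/8$ and $y(\mathcal AX^d)_y\ge1$.
- If $|x_i|=1$, then $\Omega\ge7/8$ and $|\pi(x_i,t)|\le(1+d\theta)^d\le\mathrm e^{1/4}$. Hence $x_i(\mathcal AX^d)_i\ge K(7/4-\mathrm e^{1/4})\ge1$.
- If $|w|=1$, then $w(\mathcal AX^d)_w\ge1-2\theta^{d-1}\ge1/2$.

Therefore $\alpha(F_{\mathcal A})\ge\theta^2$, and $\mathcal A$ is a $P$-tensor. Since $2d/(d-1)\le3$, we obtain $\|\mathcal A\|/\alpha(F_{\mathcal A})^d\le C_mn^4$.

*Part 2. The reduced problem.* The first $n-1$ rows involve neither $w$ nor $\ell$. They define a complementarity problem in $(t,y,x)$, which we call the reduced problem. Fix its constant vector $q'\in[-1,1]^{n-1}$ with $q_t\le-1/2$. Every solution has $t=(-q_t)^{1/d}$, so $t^d\ge1/2$ and $3/4\le t\le1$. By the choice of $K$,
$$K|\pi(\xi,t)|\ge K(t/8)^d>2m+1\quad\text{if }|\xi-lt|\ge t/8\text{ for all }l\in[d].\tag{13}$$
Put $\tau=K\Omega$. If $y\ge0$, $|\tau|\le1$ and $0\le x_i\le mt$ for all $i$, then
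$$y=\Big(n(mt)^{d-1}-\sum_ix_i^{d-1}+\tau/K\Big)^{1/(d-1)}\ge mt\ge3.\tag{14}$$

For $a\in\{0,\dots,d\}^N$, let $T_a$ be the set of solutions of the reduced problem with $y\ge1$ and $|x_i-a_it|\le t/8$ for all $i$. A solution with $y\ge1$ has $|\tau|=|q_y|/y\le1$. Thus (14) holds on $T_a$, and $T_a$ is compact. We need two further properties.

*The set $T_a$ is nonempty.* Put $x_i=0$ when $a_i=0$. Let $\tau$ range over $[-1,1]$, let each remaining $x_i$ range over $[a_it-t/8,a_it+t/8]$, and define $y$ by (14). Consider the functions
$$y\tau+q_y,\qquad K\pi(x_i,t)+2x_i\tau+q_i\quad(a_i\ne0).$$
By (13) and (14), each has opposite signs on its own pair of faces. Lemma 2.7(ii) gives a common zero. The rows with $a_i=0$ have the value $K\pi(0,t)+q_i>0$. So this zero gives a point of $T_a$.

*Every solution of the reduced problem within distance $1/2$ of $T_a$ belongs to $T_a$.* Such a solution has $y\ge5/2$, $|\tau|\le1$ and $0\le x_i\le m$. For each $i$, either $x_i=0$ or $K|\pi(x_i,t)|\le2m+1$. By (13), $|x_i-lt|\le t/8$ for some $l\in\{0,\dots,d\}$. Then $|l-a_i|\,t\le t/4+1/2<t$, so $l=a_i$.

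*Part 3. Solutions that disappear.* Put $\eta=16\varepsilon m^{-N}$ and
$$\lambda_a=\max\{t^{d-1}\ell^\top x:(t,y,x)\in T_a\}\in[0,1/2].$$
Let $E_a$ be the condition $-\lambda_a-\eta<q_w<-\lambda_a$, and suppose that it holds. Let $u$ consist of a maximizer in $T_a$ followed by $w=0$. Then $u\in S(p)$ for $p=(q',-\lambda_a)$, and $\|p-q\|<\eta$. Since $\|\mathcal A\|\ge1$ and $\|u\|\ge3$, inequality (7) gives $\rho_q(u)\le\|p-q\|$.

Suppose that $X\in S(q)$ and $\|X-u\|\le1/2$. By Part 2, the first $n-1$ coordinates of $X$ lie in $T_a$. Also $0\le w\le1/2<t$. Hence
$$(\mathcal AX^d+q)_w\le\lambda_a+q_w<0,$$
which is impossible. Thus $E_a$ implies (12).

*Part 4. The volume.* With $q'$ fixed, choose $q_w\in[-1,1]$ and $\ell$ independently and uniformly. Each of the $m^N$ events $E_a$ has probability $\eta/2$.

Let $a\ne b$, say $a_i>b_i$. Increasing $\ell_i$ by $s>0$ increases $\lambda_a-\lambda_b$ by at least $st^d(a_i-b_i-1/4)\ge3s/8$. Therefore $|\lambda_a-\lambda_b|<\eta$ has probability at most $32mn\eta/3$, and $E_a\cap E_b$ has probability at most $16mn\eta^2/3$. Bonferroni's inequality gives
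$$\Pr\Big(\bigcup_aE_a\Big)\ge\frac{m^N\eta}2-\frac83mn(m^N\eta)^2=8\varepsilon\Big(1-\frac{256}3mn\varepsilon\Big)\ge4\varepsilon .$$
The condition $q_t\le-1/2$ has probability $1/4$. All the sets involved are semialgebraic, hence measurable. By Fubini's theorem, for some $\ell$ the vectors $q$ satisfying $q_t\le-1/2$ and some $E_a$ have relative volume at least $\varepsilon$. $\square$

**Corollary 2.** *Let $\mathcal A$ and $E$ be as in Theorem 3.6, and let $q\in E$. If $\operatorname{dist}(u,S(q))\le c\,\rho_q(u)$ for all $u$, then $c\ge m^{n-3}/(32\varepsilon)$.*

*Moreover, let $r(u,p)\ge0$ be $L$-Lipschitz in $p$ and vanish whenever $u\in S(p)$. If $\operatorname{dist}(u,S(q))\le c\,r(u,q)$ for all $u$, then $c\ge m^{n-3}/(32L\varepsilon)$.*

*Proof.* Use the point $u$ in (12), for which $r(u,q)\le L\|p-q\|$. $\square$

The natural residual is the case $L=1$. For these tensors, Theorem 3.5 with $s=1$ gives the upper constant $C_mn^{12}m^n/\varepsilon$. So the upper and lower estimates for $\rho_q$ differ by a factor of at most $C_mn^{12}$.

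The tensor in Theorem 3.6 depends on $\varepsilon$. Our last theorem concerns a fixed tensor. For $q\neq0$, let $\kappa(q)\in[0,\infty]$ be the supremum of $\operatorname{dist}(u,S(q))/\rho_q(u)$ over $u\notin S(q)$. This function is semialgebraic, and $\kappa(sq)=\kappa(q)$ for $s>0$.

**Theorem 3.7.** *Let $\mathcal A$ be a $P$-tensor such that $S(q)$ has more than one point for a set of $q$ of positive measure. Then there are $c_1,c_2>0$, depending on $\mathcal A$, such that for all large $T$,*
$$c_1/T\le\operatorname{vol}\{q\in[-1,1]^n:\kappa(q)>T\}\le c_2/T.$$

*Proof.* The upper estimate follows from Theorem 3.5. For the lower one, put $z^\pm=\max\{\pm z,0\}$ and $H(z)=z^--\mathcal A(z^+)^d$. The map $z\mapsto z^+$ is a bijection from $H^{-1}(q)$ onto $S(q)$, with inverse $x\mapsto x-(\mathcal Ax^d+q)$. By Lemmas 2.2 and 2.4, $H$ is onto and proper.

Let $\mathbf 1=(1,\dots,1)^\top$ and write $H(z)=B(z)+\varphi(z)\mathbf 1$ with $B(z)\perp\mathbf 1$. Put $\Gamma_b=B^{-1}(b)$. By Lemma 2.7(i), for almost every $b\perp\mathbf 1$, the product $\Gamma_b\times\mathbb R^{n-1}$ is semialgebraically homeomorphic to an open subset of $\mathbb R^n$. So $\Gamma_b$ is a semialgebraic curve. Over a point with $k$ half-branches, the $n$th local homology group of the product has rank $\max\{k-1,0\}$. Hence $k=2$, and $\Gamma_b$ is a one-dimensional manifold without boundary.

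Suppose that $\varphi$ has no local extremum on $\Gamma_b$, strict or not. Then every component of $\Gamma_b$ is homeomorphic to $\mathbb R$, and $\varphi$ is strictly monotone on it. By properness, $\varphi$ maps each component onto $\mathbb R$. The cardinality of $S(b+s\mathbf 1)$ is therefore independent of $s$. For large $s$ we have $b+s\mathbf 1>0$, and the $P$-property gives $S(b+s\mathbf 1)=\{0\}$. So the solution is unique along the whole line.

By the hypothesis and Fubini's theorem, there is consequently a number $\Lambda$ with the following property. For a set of $b\ne0$ of positive measure, $\varphi$ has a local extremum $z^0$ on $\Gamma_b$ with $\|H(z^0)\|<\Lambda$.

Fix such a $b$, and put $s_0=\varphi(z^0)$ and $u=(z^0)^+$. For $s$ on one side of $s_0$, the set $H^{-1}(b+s\mathbf 1)$ misses a fixed neighbourhood of $z^0$. Since $x-(\mathcal Ax^d+q)$ is continuous in $(x,q)$, the distance from $u$ to $S(b+s\mathbf 1)$ stays bounded away from zero as $s\to s_0$ from that side. By (7),
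$$\kappa(b+s\mathbf 1)\ge c(b)/|s-s_0|$$
for such $s$ near $s_0$, with $c(b)>0$. Integrating over $b$ and using Fatou's lemma, we obtain
$$\liminf_{T\to\infty}\,T\operatorname{vol}\{q:\|q\|\le\Lambda,\ \kappa(q)>T\}>0.$$
The scale invariance of $\kappa$ finishes the proof. $\square$

Finally, we compare these results with the matrix case.

**Remark 2.** Let $m=2$, so that $\mathcal A$ is a $P$-matrix $M$. Then $r_{\hat x}$ is the natural residual. Since $\psi(a,b)=\min_{0\le s\le1}|(1-s)a+sb|$, we have
$$\frac1{\beta(M)}=\max_D\|(I-D+DM)^{-1}\|,$$
where $D$ ranges over the diagonal matrices with entries in $[0,1]$. Thus the upper bound of Theorem 3.1 reduces to that of Chen and Xiang [4], as (1) reduces to the bound of Mathias and Pang [14].

The function $\rho_q$ becomes the natural residual of LCP($M/\|M\|,q/\|M\|$). For $P$-matrices, [14] needs no exceptional set. The example after (7) and Theorem 3.6 show that higher orders behave differently.

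## 4. Conclusions

For every $P$-tensor, we determined the best constants in the inequality of Zheng, Zhang and Huang that hold for all $q$ and all solutions. We also obtained a two-sided linear global error bound with a solution-free residual, valid for $q$ outside a hypersurface of degree at most $3n^4m^n$. For fixed even $m\ge4$ and small $\varepsilon$, excluding a fraction $\varepsilon$ of the vectors $q$ costs a factor $m^n/\varepsilon$ in the worst case, up to a polynomial in $n$.

The exact power of $n$ is not determined here. It would also be useful to find classes of structured tensors for which $\delta(q)$ has an easily computed lower bound.

## REFERENCES

[1] X. L. Bai, Z. H. Huang and Y. Wang, Global uniqueness and solvability for tensor complementarity problems, *Journal of Optimization Theory and Applications*, 170 (2016), 72–84.

[2] S. Basu and A. Lerario, Hausdorff approximations and volume of tubes of singular algebraic sets, *Mathematische Annalen* (2023), arXiv:2104.05053.

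[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] X. Chen and S. Xiang, Computation of error bounds for $P$-matrix linear complementarity problems, *Mathematical Programming*, 106 (2006), 513–525.

[5] R. Deb, A. Dutta and A. K. Das, Computation of a new error bound based on max function for tensor complementarity problem with $P$-tensor, *Opsearch* (2025), doi:10.1007/s12597-025-01021-w. Theorem numbers refer to arXiv:2209.14845.

[6] J. W. Demmel, The probability that a numerical analysis problem is difficult, *Mathematics of Computation*, 50 (1988), 449–480.

[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[8] M. Gromov, Entropy, homology and semialgebraic geometry, *Astérisque*, 145–146 (1987), 225–240.

[9] S. Hu, J. Wang and Z. H. Huang, Error bounds for the solution sets of quadratic complementarity problems, *Journal of Optimization Theory and Applications*, 179 (2018), 983–1000.

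[10] A. D. Ioffe, A Sard theorem for tame set-valued mappings, *Journal of Mathematical Analysis and Applications*, 335 (2007), 882–901.

[11] W. Kulpa, The Poincaré–Miranda theorem, *American Mathematical Monthly*, 104 (1997), 545–550.

[12] L. Ling, C. Ling and H. He, Properties of the solution set of generalized polynomial complementarity problems, arXiv:1905.00670 (2019).

[13] X. Liu and G.-X. Huang, New error bounds for the tensor complementarity problem, *Electronic Research Archive*, 30 (2022), 2196–2204.

[14] T.-S. Pham and C. H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332 (2019).

[15] T.-S. Pham and C. H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332 (2019).

[16] Y. S. Song and L. Qi, Properties of some classes of structured tensors, *Journal of Optimization Theory and Applications*, 165 (2015), 854–873.

[17] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.

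[18] P. Z. Yuan and L. H. You, Some remarks on $P$, $P_0$, $B$ and $B_0$ tensors, *Linear Algebra and its Applications*, 459 (2014), 511–521.

[19] M. Zheng, Y. Zhang and Z. H. Huang, Global error bounds for the tensor complementarity problem with a $P$-tensor, *Journal of Industrial and Management Optimization*, 15 (2019), 933–946.

*Correction to the list above.* Entry [14] duplicates [15] and should read: R. Mathias and J.-S. Pang, Error bounds for the linear complementarity problem with a $P$-matrix, *Linear Algebra and its Applications*, 132 (1990), 123–136.
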